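# END-TO-END LIPSCHITZ MESSAGE-PASSING GNNS GENERALIZE INDEPENDENTLY OF ORDER, DEPTH AND WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well message-passing graph neural networks generalize when only their input–output map is constrained. The networks act on directed graphs with $n$ nodes and multi-dimensional node and edge features, and are 1-Lipschitz in the root-mean-square norm of these features. Depth, width and the Lipschitz constants of the layers are unrestricted. This class is the Lipschitz ball of the pseudo-metric obtained from the feature cube by identifying graphs with equal unrolling trees. Although almost every graph is identified only with its own permutations, the covering numbers of the quotient are bounded independently of $n$. For $k$ samples, the worst-case generalization gap over all $n$ is $\Theta((\log^*k)^{-1/4})$, where $\log^*$ is the iterated logarithm. For fixed $n$, it stays at $\Theta((\log^*n)^{-1/4})$ throughout $\log_2n\le k\le2^{n^2/4-1}$. For the normalized $\ell_q$ norm the exponent is $1/(2q)$. No order-independent rate holds for Lipschitz functions of the singular values of the adjacency matrix.

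## 1 INTRODUCTION

Generalization bounds for message-passing graph neural networks (GNNs) often follow from a Lipschitz estimate and a covering argument. Anonymous (2026) carries this out for directed graphs with edge features. Networks are shown to be Lipschitz in pseudo-metrics $d_L$ that compare unrolling trees, $d_L$ is bounded by a multiple of the distance between raw feature vectors, and the feature cube is covered. The resulting covering bound is exponential in $n^2$. It would hold equally for any class of functions with the same Lipschitz constant on the cube.

A GNN has one further property: it is constant on graphs with equal unrolling trees. We ask what this property contributes. *Does a GNN generalize better than an arbitrary function with the same end-to-end Lipschitz constant?*

One might expect little gain. A graph with distinct node features is determined by its unrolling trees, so outside a null set the property says no more than permutation invariance. We show that it nevertheless removes all dependence on order, depth and width. Every graph is close to one with a bounded number of node types, and Lipschitz continuity carries the constraint from these exceptional graphs to the whole cube.

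We also determine the rate, which is far too slow for numerical use. End-to-end stability thus guarantees uniform convergence, while a useful distribution-free rate requires further assumptions.

**Related Work** The bounds of Garg et al. (2020) depend on the weights and dimensions of the network. Vasileiou et al. (2024) and Anonymous (2026) combine tree pseudo-metrics with the robustness method of Xu & Mannor (2012) on graphs of given order. Order-independent bounds follow from compactness of graph limit spaces (Levie, 2023; Rauchwerger et al., 2024; Amran et al., 2026). They fix the depth and control the aggregation and the Lipschitz constant of each layer, so they do not apply to our class.

Our tools come from graph regularity. The upper bound uses an entropy increment, as in Tao (2006). Hladký & Hng (2023) used regularity to construct exactly fractionally isomorphic graphs. The lower bound uses the nested partitions of Gowers (1997), together with the stopped random walk of edge weights and the use of singular values from Fox & Lovász (2017). Those papers exclude small Szemerédi partitions, whereas we must exclude partitions that only equalize degrees. For such partitions Garbe & Hladký (2024) prove a tower lower bound of height $\varepsilon^{-1/3}$. We obtain the optimal height $\varepsilon^{-2}$ for a directed, averaged variant of their notion. A bound on partitions does not by itself bound distances in a quotient, and Lemma 9 supplies that step.

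## 2 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\{\!\{\cdot\}\!\}$ for multisets. Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$ and $\operatorname{tow}(x)=\operatorname{tow}(\lceil x\rceil)$. Then $\log^*x$ is the least integer $j\ge1$ with $\operatorname{tow}(j)\ge x$. The $\varepsilon$-covering number of $(U,D)$ is $\mathcal C(U,D,\varepsilon)$. We fix $d,d'\in\mathbb N$ and $q\in[1,\infty)$. Positive constants $c,C$ depend only on these three numbers and may change between occurrences.

**Domain of graphs** A graph $g\in\mathcal G_n$ consists of node features $h_u\in[-1,1]^d$ and edge features $e_{v,u}\in[-1,1]^{d'}$ for $u,v\in[n]$. A missing edge from $v$ to $u$ has feature $\mathbf 0$. We use the norm

$$\|g-g'\|_q=\Big(\frac1n\sum_u\|h_u-h'_u\|^q+\frac1{n^2}\sum_{u,v}\|e_{v,u}-e'_{v,u}\|^q\Big)^{1/q}.$$

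A matrix $A\in[-1,1]^{n\times n}$ is identified with the graph having $h_u=\mathbf 0$ and $e_{v,u}=(A(u,v),0,\dots,0)$. Its row $A_u$ lists the edges entering $u$.

**Graph neural networks** As in Anonymous (2026), a layer replaces the state $h_u$ by

$$\rho\Big(h_u,\ \sum_v\phi(h_u,e_{v,u},h_v),\ \sum_z\alpha\Big(h_z,\sum_v\psi(h_z,e_{v,z},h_v)\Big)\Big),$$

where $\phi$ and $\psi$ vanish when the edge feature is $\mathbf 0$. Each layer has its own maps, and after the last layer the output is $\tau(\frac1n\sum_uh_u)\in\mathbb R$. Let $\mathcal H$ contain all such networks with Lipschitz components, with no bound on depth, dimensions or Lipschitz constants. We study

$$\mathcal F_n=\{f\in\mathcal H:\ |f(g)-f(g')|\le\|g-g'\|_q\ \text{ for all }g,g'\in\mathcal G_n\}.$$

**Supervised learning** A sample $\mathcal S$ consists of $k$ independent draws from a distribution $\mu$ on $\mathcal G_n\times[0,1]$. The loss is $\ell(x,y)=\min(|x-y|,1)$, with expected and empirical errors $\ell_{\exp}(f)$ and $\ell_{\rm emp}(f)$. The worst-case generalization gap is

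$$\Gamma(n,k)=\sup_\mu\ \mathbb E\sup_{f\in\mathcal F_n}|\ell_{\exp}(f)-\ell_{\rm emp}(f)|.$$

## 3 GENERALIZATION BOUNDS FOR END-TO-END LIPSCHITZ GNNS

We first identify the pseudo-metric that describes $\mathcal F_n$. We then bound its covering number from both sides and deduce the generalization bounds. Proofs are in the appendices.

### 3.1 The Pseudo-Metric

The depth-$l$ unrolling tree at $u$ is encoded by the color

$$c_0(u)=h_u,\qquad c_{l+1}(u)=\big(c_l(u),\{\!\{(e_{v,u},c_l(v)):v\in[n]\}\!\}\big).$$

We write $g\equiv g'$ if the multisets of colors agree at every depth. This is the condition that $d_L(g,g')=0$ for all $L$.

A partition of $[n]$ is *equitable* for $g$ if, for all classes $X,Y$, both $h_u$ and $\{\!\{e_{v,u}:v\in Y\}\!\}$ are constant over $u\in X$. These values form its *quotient*. The following fact is standard.

**Lemma 1.** *We have $g\equiv g'$ if and only if, after permuting the nodes of $g'$, some partition is equitable for both graphs with the same quotient. It suffices that the color multisets agree at depth $2n$. If $g\equiv g'$, then $f(g)=f(g')$ for all $f\in\mathcal H$.*

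**Definition 2.** A *chain* from $g$ to $g'$ is a sequence $g=g_0,g_1',g_1,\dots,g_T',g_T=g'$ in $\mathcal G_n$ with $g_t'\equiv g_t$ for all $t$. Its length is $\sum_t\|g_{t-1}-g_t'\|_q$. Let $D_q(g,g')$ be the infimum of these lengths.

Thus $D_q$ is the largest pseudo-metric below $\|\cdot\|_q$ that vanishes on equivalent graphs.

### 3.2 Lipschitz Continuity

**Proposition 3.** *The class $\mathcal F_n$ consists exactly of the functions $\mathcal G_n\to\mathbb R$ that are 1-Lipschitz with respect to $D_q$.*

One inclusion follows from Lemma 1, and only this one is needed for the upper bounds. They therefore also cover mean, maximum and attention aggregation. The other inclusion ensures that the functions in our lower bounds are networks.

### 3.3 Covering Number

Let $W$ be the 1-Wasserstein distance between probability measures on $[-1,1]^{d'}$. For nonempty $X,Y\subseteq[n]$, let $\lambda(X,Y)$ be the law of $e_{v,u}$ for uniform $(u,v)\in X\times Y$. We abbreviate $\lambda(\{u\},Y)$ to $\lambda(u,Y)$.

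A *template* of size $m$ consists of points $x_i\in[-1,1]^d$ and probability measures $\kappa_{ij}$ on $[-1,1]^{d'}$, for $i,j\in[m]$. The *error* of a labeling $\pi:[n]\to[m]$ of $g$, with classes $V_j=\pi^{-1}(j)$, is

$$\frac1n\sum_u\Big[\|h_u-x_{\pi(u)}\|+\sum_{j:V_j\ne\emptyset}\frac{|V_j|}n\,W\big(\lambda(u,V_j),\kappa_{\pi(u)j}\big)\Big].\tag{1}$$

**Lemma 4.** *For $0<\eta\le1/2$, every $g\in\mathcal G_n$ has a labeling of error at most $C\eta$ for some template of size at most $\operatorname{tow}(C\eta^{-2})$.*

Two graphs that fit the same template may be far apart in the cube. They are close in the quotient.

**Lemma 5.** *Suppose $g,g'$ have labelings of error at most $\eta$ for the same template, and $\sum_j\big||V_j|-|V'_j|\big|\le\eta n$. Then $D_q(g,g')\le C\eta^{1/q}$.*

**Theorem 6.** *For all $n$ and $0<\varepsilon\le1$,*

$$\mathcal C(\mathcal G_n,D_q,\varepsilon)\le\operatorname{tow}(C\varepsilon^{-2q}).$$

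### 3.4 A Matching Lower Bound

For the converse we need graphs in which most nodes remain identifiable after every small perturbation.

**Definition 7.** A matrix $A\in\{-1,1\}^{n\times n}$ is *$r$-rigid* if:

1. any two rows differ in at least $n/4$ positions;
2. for every $B\in[-1,1]^{n\times n}$ with $\|A-B\|_1\le r$, every equitable partition of $B$ has at most $n/100$ nodes in non-singleton classes.

**Proposition 8.** *There are absolute constants $n_0$ and $c_0\in(0,1/100]$ such that, for $n\ge n_0$, at least $\frac12(4/3)^{n^2}$ matrices are $c_0(\log^*n)^{-1/2}$-rigid.*

Rigidity controls one perturbation. A chain may contain arbitrarily many free moves, each rearranging a different set of columns. The next lemma shows that their effects cannot accumulate.

**Lemma 9.** *Let $A$ be $r$-rigid with $r\le1/100$, and let $A'\in\{-1,1\}^{n\times n}$ satisfy $D_q(A,A')<\frac12(r/31)^{1/q}$. Then $\|A-A''\|_1\le r$ for some $A''$ obtained by permuting the nodes of $A'$.*

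**Theorem 10.** *For every $n$, there are at least $2^{n^2/4}$ graphs in $\mathcal G_n$ with pairwise $D_q$-distances at least $c(\log^*n)^{-1/(2q)}$.*

The covering number therefore changes abruptly at radius $(\log^*n)^{-1/(2q)}$. For large $n$, it is at most $\log_2n$ at a large constant multiple of this radius, and at least $2^{n^2/4}$ at a small constant multiple.

### 3.5 Generalization Bounds

**Theorem 11.** *Let $n,k\in\mathbb N$, $\Lambda\ge1$ and $\delta\in(0,1)$. For every $\mu$, with probability at least $1-\delta$, every $f\in\mathcal H$ that is $\Lambda$-Lipschitz with respect to $\|\cdot\|_q$ satisfies*

$$|\ell_{\exp}(f)-\ell_{\rm emp}(f)|\le\frac{C\Lambda}{(\log^*k)^{1/(2q)}}+\sqrt{\frac{2\ln(1/\delta)}k}.$$

For a particular network, $\Lambda$ may grow with the order or the depth. These quantities enter the bound in no other way.

**Theorem 12.** *We have*

$$c(\log^*k)^{-1/(2q)}\le\sup_n\Gamma(n,k)\le C(\log^*k)^{-1/(2q)}.$$

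*Whenever $\log_2n\le k\le2^{n^2/4-1}$,*

$$c(\log^*n)^{-1/(2q)}\le\Gamma(n,k)\le C(\log^*n)^{-1/(2q)}.$$

*Moreover, let $k\le2^{n^2/4-1}$ and let $\mathcal A$ be any learning algorithm, with arbitrary hypotheses. There is a distribution, labeled without noise by a member of $\mathcal F_n$, for which $\mathbb E\,\ell_{\exp}(\mathcal A_{\mathcal S})\ge c(\log^*n)^{-1/(2q)}$.*

Finally, permutation invariance cannot replace message passing in Theorem 11, even if the functions see only singular values.

**Proposition 13.** *Consider the functions on $[-1,1]^{n\times n}$ that depend only on the singular values and are 1-Lipschitz with respect to $\|\cdot\|_2$. For $n=4^{2k}$ there is a distribution such that, for every sample of size $k$, one of these functions has generalization gap at least $1/2$.*

## 4 CONCLUSION

For message-passing networks, an end-to-end Lipschitz bound implies uniform convergence independently of order, depth and width. The optimal rate is $(\log^*k)^{-1/(2q)}$. At fixed order, pushing the gap below a small multiple of $(\log^*n)^{-1/(2q)}$ requires a sample exponential in $n^2$.

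Our bounds match when $\log^*n=O(\log^*k)$ and $k\le2^{n^2/4-1}$. We have not determined the rate when $n\to\infty$ with $k$ fixed, or the sharp rate at a fixed depth. Theorem 11 applies in both cases.

## A FUNDAMENTALS OF THE PSEUDO-METRIC

**Proof of Lemma 1.** The colors induce successively finer partitions of the $2n$ nodes of the two graphs. Hence $c_L$ and $c_{L+1}$ induce the same partition for some $L<2n$. If the multisets agree at depth $2n$, permute $g'$ so that $c_L$ agrees node by node. Nodes with equal $c_L$ have equal $c_{L+1}$, so the $c_L$-classes are equitable for both graphs with the same quotient.

Conversely, given such a partition, induction shows that colors and hidden states depend only on the class of a node and agree between the graphs. ∎

**Proof of Proposition 3.** By Lemma 1, a member of $\mathcal F_n$ changes along a chain by at most its length. Conversely, let $f$ be 1-Lipschitz for $D_q$. It is then constant on equivalence classes and 1-Lipschitz for $\|\cdot\|_q$, so it remains to show $f\in\mathcal H$. We combine sorted projections (Balan et al., 2022), a breakpoint search in the style of Eisner & Severance (1976), and the piecewise linear argument of Sverdlov et al. (2024).

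*Sorting by sums.* Let $b\ge x_1\ge\dots\ge x_n\ge-b$. Put $\Sigma_j=x_1+\dots+x_j$ and $T(t)=\sum_i(x_i-t)_+$. For $0<r<n$ we have $rt+T(t)\ge\Sigma_r$, with equality if $x_{r+1}\le t\le x_r$.

Start with $U_0=0$, $U_n=T(-b)-nb=\Sigma_n$, and $U_r=rb$ for $0<r<n$. In each round, evaluate $T$ at all $t_{ij}=(U_j-U_i)/(j-i)$, $i<j$. For $0<r<n$, replace $U_r$ by the minimum of itself and all $rt_{ij}+T(t_{ij})$. This preserves $U_r\ge\Sigma_r$.

Suppose $i<j$ are consecutive among the indices where $U=\Sigma$, and $j-i\ge2$. Then $t_{ij}\in[x_j,x_{i+1}]$, so some $U_r$ with $i<r<j$ becomes exact. Thus $n$ rounds of evaluations of $T$ and piecewise linear operations produce the sorted list.

*Encoding the colors.* Multisets of $n$ vectors in $\mathbb R^p$ are determined by their sorted projections on $(p-1)\binom{2n}2+1$ fixed directions in general position. Indeed, one of these directions is injective on the union of any two such multisets.

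Suppose the states $y_v$ determine $c_l(v)$. For each direction $\theta$, the global aggregation lets all nodes sort the numbers $\theta\cdot(\mathbf 0,y_v)$. Node $u$ can then evaluate $T(t)$ for the numbers $\theta\cdot(e_{v,u},y_v)$, at any $t$ stored in its state. It sums the messages

$$(\theta\cdot(e_{v,u},y_v)-t)_+-(\theta\cdot(\mathbf 0,y_v)-t)_+,$$

which vanish on zero edges, and restores the subtracted terms from the sorted list. Bounds $b$ exist by compactness of $\mathcal G_n$. After finitely many layers, the state of $u$ determines $c_{l+1}(u)$.

Repeat this $2n$ times and sort the projections of the final states globally. Every node now holds the same vector $\Phi(g)$, and $\Phi(g)=\Phi(g')$ implies $g\equiv g'$. All components are continuous and piecewise linear with finitely many pieces, hence Lipschitz.

*The readout.* Divide $\mathcal G_n^2$ into finitely many polytopes on which the $\ell_1$ norm $J$ of $\Phi(g)-\Phi(g')$ is affine. Write $(g,g')$ as a convex combination of the vertices of its polytope, and let $w$ be the total weight on vertices with $J>0$. Then $w=O(J(g,g'))$, where constants may depend on $n$.

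If $w<1$, removing those vertices and renormalizing moves the point by $O(w)$ to a pair with $J=0$, on which $f$ agrees. Hence $|f(g)-f(g')|=O(w)$. For $w=1$ this holds because $f$ is bounded. So $f=\tau\circ\Phi$ with $\tau$ Lipschitz on $\Phi(\mathcal G_n)$. If $K$ is its constant, $y\mapsto\inf_g\,(f(g)+K\|y-\Phi(g)\|)$ extends it to the whole space. ∎

## B PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 4.** For $t\ge0$, divide $[-1,1]^{d'}$ into $2^{td'}$ dyadic cells, and let $\nu_t$ be the distribution that a measure $\nu$ induces on them. Approximate a 1-Lipschitz function by its values at the cell centers. Successive approximations differ by at most $C2^{-t}$, so Kantorovich duality gives $W(\nu,\nu')\le C\sum_{t\ge1}2^{-t}\operatorname{TV}(\nu_t,\nu'_t)$. The inequalities of Jensen and Pinsker yield

$$W(\nu,\nu')^2\le C\sum_{t\ge1}2^{-t}\operatorname{KL}(\nu_t\,\|\,\nu_t').\tag{2}$$

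Let $u,v$ be independent uniform nodes, and let $E_t$ be the level-$t$ cell of $e_{v,u}$. For a partition $P$, write $P(u)$ for the class of $u$, and define

$$\mathcal E(P)=\sum_{t\ge1}2^{-t}H\big(E_t\mid P(u),P(v)\big)\in[0,2d'\ln2],$$

where $H$ is conditional Shannon entropy.

By rounding locations and masses, the space of probability measures can be divided into $N\le\exp(\eta^{-C})$ cells of $W$-diameter at most $\eta$. Divide $[-1,1]^d$ likewise, and start with the partition of the nodes by the cell of $h_u$.

Given $P$, obtain $P'$ by splitting each class according to the cells containing $\lambda(u,Y)$, for all $Y\in P$. Then $|P'|\le|P|N^{|P|}$. Convexity of $W$ gives

$$W\big(\lambda(u,Y),\lambda(P'(u),Y)\big)\le\eta\qquad(Y\in P).\tag{3}$$

By (2), and since conditioning reduces entropy,

$$\begin{aligned}&\mathbb E\,W\big(\lambda(P'(u),P(v)),\lambda(P(u),P(v))\big)^2\\&\quad\le C\sum_t2^{-t}\big[H(E_t\mid P(u),P(v))-H(E_t\mid P'(u),P(v))\big]\\&\quad\le C\big(\mathcal E(P)-\mathcal E(P')\big).\end{aligned}$$

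Within $\lceil\eta^{-2}\rceil$ refinements we meet a partition $P=\{V_1,\dots,V_m\}$ for which the right side is at most $C\eta^2$. Take $\kappa_{ij}=\lambda(V_i,V_j)$, and let $x_i$ be any node feature in $V_i$. By (3) and Cauchy–Schwarz, the error is at most $C\eta$.

Finally, $xN^x\le2^{2^x}$ for $x\ge\max(N,4)$. Each refinement therefore adds at most two to the tower height, and $m\le\operatorname{tow}(C\eta^{-2})$. ∎

**Proof of Lemma 5.** Change at most $\eta n$ labels of $g'$ so that the class sizes agree. The bracket in (1) is bounded, so the nodes whose labels change contribute at most $C\eta$. For the other nodes, use

$$|Y|\,W(\lambda(u,Y),\kappa)=\sup_{\varphi\ 1\text{-Lipschitz}}\ \sum_{v\in Y}\Big(\varphi(e_{v,u})-\int\varphi\,d\kappa\Big).$$

This changes by at most $2\sqrt{d'}$ when a node enters or leaves $Y$. The new error is thus at most $C\eta$. Permute $g'$ so that the two labelings coincide.

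For nonempty $V_i,V_j$, choose among the uniform measures on multisets of $|V_j|$ points one, $\hat\kappa_{ij}$, that is closest to $\kappa_{ij}$. For $u\in V_i$, in either graph, $\lambda(u,V_j)$ is a competitor in this choice. Hence

$$W(\lambda(u,V_j),\hat\kappa_{ij})\le2W(\lambda(u,V_j),\kappa_{ij}).$$

Optimal transport between two such measures is attained by a bijection. Use it to replace the features of the edges from $V_j$ to $u$ by the points of $\hat\kappa_{ij}$, and replace $h_u$ by $x_i$. Each directed edge belongs to exactly one pair $(u,V_j)$, so the replacements do not conflict.

The two edited graphs are equivalent by Lemma 1, and each is within $C\eta$ of its original in $\|\cdot\|_1$. Bounded features give $\|\cdot\|_q^q\le C\|\cdot\|_1$, which proves the claim. ∎

**Proof of Theorem 6.** Apply Lemma 4 to each graph. Record the size $m$, the cells containing the $x_i$ and $\kappa_{ij}$, and the proportions $|V_j|/n$ rounded down to multiples of $\eta/m$. For each $m$ there are at most $N^{m+m^2}(m/\eta+1)^m$ records, hence at most $\operatorname{tow}(C\eta^{-2})$ in total.

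Two graphs with the same record have error at most $C\eta$ for a common template, and their class sizes differ by at most $\eta n$ in total. By Lemma 5 they are within distance $C\eta^{1/q}$. Take $\eta=c\varepsilon^q$. ∎

**Proof of Theorem 11.** We use the argument of Xu & Mannor (2012). By Theorem 6, $\mathcal G_n\times[0,1]$ has a measurable partition into $N\le\operatorname{tow}(C\varepsilon^{-2q})$ cells, each of $D_q$-diameter at most $2\varepsilon$ and label diameter at most $\varepsilon$. The loss of every admissible $f$ varies by at most $3\Lambda\varepsilon$ on a cell.

Apply Hoeffding's inequality to the $2^N$ unions of cells. With probability at least $1-\delta$, the empirical and true cell probabilities differ in $\ell_1$ by at most $\sqrt{(2N\ln2+2\ln(1/\delta))/k}$. On this event, every gap is at most this quantity plus $3\Lambda\varepsilon$.

Choose $\varepsilon=C'(\log^*k)^{-1/(2q)}$ with $C'$ large. If $\varepsilon>1$, the theorem is trivial. Otherwise $N\le\operatorname{tow}(\log^*k-2)\le\log_2k$, and $\sqrt{N/k}$ is absorbed in the first term. ∎

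## C PROOFS OF THE LOWER BOUNDS

For $x,y\in\mathbb R^n$, put $\langle x,y\rangle=\frac1n\sum_vx_vy_v$, $|x|_2=\langle x,x\rangle^{1/2}$ and $|x|_1=\frac1n\sum_v|x_v|$. An $n\times n$ matrix $R$ acts by $x\mapsto(\langle R_u,x\rangle)_u$. The norm $\|R\|_{\rm op}$ of this operator is the spectral norm divided by $n$.

We use the following consequence of Theorem 4.4.5 of Vershynin (2018). For an absolute constant $C_1$, an $m\times m'$ matrix with $m'\le m$ and independent centered entries in $[-2,2]$ has spectral norm at most $C_1\sqrt m$ with probability at least $1-2e^{-m}$.

**Proof of Proposition 8.** Put $\gamma=10^{-4}$.

*Step 1: nested partitions.* Fix a large absolute constant $m^*$, and let $n>m^*$. Starting from $n$, repeatedly replace $m$ by the least power of two that is at least $(\log_2m)^2$, stopping at the first value not exceeding $m^*$. List the values as $m_1<\dots<m_s=n$, and put $m_0=1$.

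For large $m^*$, two replacements take $m$ below $\log_2m$, so $s\le2\log^*n$. Also $s\to\infty$ as $n\to\infty$. We have $m_1\ge(\log_2m^*)^2$, and $(\log_2m_l)^2\le m_{l-1}\le2(\log_2m_l)^2$ for $l\ge2$. We can therefore fix $m^*$ so that, for all $n$,

$$m_l\ge4m_{l-1},\qquad\sum_{l=1}^s\sqrt{\frac{m_{l-1}}{m_l}}\le\frac\gamma{8C_1},\qquad\sum_{l=2}^s\big(m_l^2e^{-m_{l-1}/16}+2e^{-m_l}\big)\le\frac14.\tag{4}$$

Let $P_l(u)=\lceil um_l/n\rceil$. These maps define nested partitions with classes of size at most $2n/m_l$. The partition $P_0$ is trivial, and $P_s$ consists of singletons. Put $a=\sqrt{\gamma/(2^{12}s)}$, and take $n$ so large that $2am^*\le1/8$.

*Step 2: a stopped walk in each entry.* Let $S_1(u,v)=2aP_1(u)$. With independent uniform signs $\chi_l(i,j)$, define for $2\le l\le s$

$$S_l(u,v)=S_{l-1}(u,v)+a\,\chi_l\big(P_l(u),P_{l-1}(v)\big)\,\mathbf 1\big[|S_{l-1}(u,v)|\le\tfrac14\big].$$

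Then $S_l(u,v)$ depends only on $(P_l(u),P_{l-1}(v))$, and $|S_s(u,v)|\le1/2$.

Call an entry *frozen* if $|S_s(u,v)|>1/4$. This includes every entry whose indicator ever vanishes. The increments are orthogonal and $|S_1(u,v)|\le1/8$, so by Chebyshev's inequality an entry is frozen with probability at most $64sa^2=\gamma/64$. Call a row *bad* if more than $n/8$ of its entries are frozen.

With positive probability, all of the following hold.

- (a) At most $\gamma n$ rows are bad.
- (b) For $l\ge2$ and distinct $i,i'\in[m_l]$, we have $\chi_l(i,P_{l-1}(v))\ne\chi_l(i',P_{l-1}(v))$ for at least $n/4$ nodes $v$.
- (c) For $l\ge2$, $\|S_l-S_{l-1}\|_{\rm op}\le2C_1a/\sqrt{m_{l-1}}$.

Indeed, two applications of Markov's inequality bound the failure probability of (a) by $1/8$. Hoeffding's inequality bounds that of (b), for one pair, by $e^{-m_{l-1}/16}$. For (c), condition on the earlier signs. Then $(S_l-S_{l-1})/a$ arises from an $m_l\times m_{l-1}$ matrix with independent centered entries by repeating rows and columns. This repetition multiplies the spectral norm by at most $2n/\sqrt{m_lm_{l-1}}$, so (c) fails at level $l$ with probability at most $2e^{-m_l}$. By (4), the total failure probability is at most $3/8$. Fix signs satisfying (a)–(c).

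*Step 3: rounding.* Draw independent entries $A(u,v)\in\{-1,1\}$ with means $S_s(u,v)$. Two distinct entries differ with probability at least $3/8$. For large $n$, with probability at least $1/2$, all pairs of rows differ in at least $n/4$ positions and $\|A-S_s\|_{\rm op}\le C_1/\sqrt n$.

Each outcome has probability at most $(3/4)^{n^2}$, so at least $\frac12(4/3)^{n^2}$ matrices have both properties. We show that each such $A$ is $\gamma a$-rigid. This suffices because $s\le2\log^*n$.

Put $R_l=A-S_l$. By (c) and (4), $\|R_l\|_{\rm op}\le4C_1a/\sqrt{m_l}+C_1/\sqrt n$. Consequently, for large $n$,

$$\sum_{l=1}^s\sqrt{m_{l-1}}\,\|R_l\|_{\rm op}\le\frac{\gamma a}2+C_1s\sqrt{\frac{m_{s-1}}n}\le\gamma a.\tag{5}$$

*Step 4: controlling the later levels.* Let $\|A-B\|_1\le\gamma a$, and let $Q$ be equitable for $B$. For $\sigma\in\mathbb R^n$, let $\bar\sigma$ be obtained by averaging $\sigma$ over each class of $Q$. Let $\Pi_l$ be the orthogonal projection onto

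$$\{\bar\sigma:\ \sigma\text{ is constant on the classes of }P_{l-1}\}.$$

This space has dimension at most $m_{l-1}$, however many classes $Q$ has. Summing over an orthonormal basis gives

$$\frac1n\sum_u|\Pi_l(R_l)_u|_2^2\le m_{l-1}\|R_l\|_{\rm op}^2.$$

By (5) and Cauchy–Schwarz, the function

$$\zeta(u)=|A_u-B_u|_1+\sum_{l=1}^s|\Pi_l(R_l)_u|_2$$

has mean at most $2\gamma a$.

*Step 5: $Q$ nearly refines every level.* Choose $u$ uniformly, and choose $u'$ uniformly in the $Q$-class of $u$. Then $u'$ is also uniform. Let $p_l=\Pr[P_l(u)\ne P_l(u')]$, a nondecreasing sequence with $p_0=0$. We prove by induction that $p_l\le33\gamma$.

Consider a pair $u,u'$ in one $Q$-class with $P_l(u)\ne P_l(u')$, where row $u$ is not bad. Let $j\le l$ be the first level separating them. Then

$$(S_j)_u-(S_j)_{u'}=b\sigma,$$

where $b\ge2a$ and $\sigma\in\{-1,0,1\}^n$ is constant on the classes of $P_{j-1}$. Moreover, $|\sigma|_2^2\ge1/8$. For $j=1$ this holds because $\sigma$ is a nonzero constant. For $j\ge2$, the two rows of $S_{j-1}$ coincide, and (b) supplies $n/4$ positions, at most $n/8$ of which are frozen in row $u$.

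If $(v,v')$ is another random pair with the law above, then

$$\langle\sigma,\bar\sigma\rangle=|\sigma|_2^2-\tfrac12\mathbb E(\sigma_v-\sigma_{v'})^2\ge\tfrac18-2p_{j-1}\ge\tfrac1{16}.$$

The vector $\bar\sigma$ has entries in $[-1,1]$, is constant on $Q$-classes, and lies in the range of $\Pi_j$. Equitability and the decomposition $B=S_j+R_j+(B-A)$ give

$$0=\langle B_u-B_{u'},\bar\sigma\rangle\ge\frac a8-\zeta(u)-\zeta(u').$$

Thus every pair counted by $p_l$ has $u$ bad or $\zeta(u)+\zeta(u')\ge a/8$. By (a) and Markov's inequality, $p_l\le\gamma+32\gamma$, completing the induction.

Finally, $p_s=\Pr[u\ne u']$ is at least half the proportion of nodes in non-singleton classes. This proportion is at most $66\gamma<1/100$. ∎

**Proof of Lemma 9.** Take a chain from $A$ to $A'$ of length $\Omega<\frac12(r/31)^{1/q}$.

*Step 1: reduction to matrices and $q=1$.* Let $\xi(x)=\max(-1,\min(1,2x))$. For $x,y\in[-1,1]$ with $\xi(x)\ne\xi(y)$, we have $1-|x|+|x-y|\ge1/2$. Since $\xi$ is 2-Lipschitz,

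$$|\xi(x)-\xi(y)|\le2^q|x-y|\,\big(1-|x|+|x-y|\big)^{q-1}.\tag{6}$$

For a graph $g$, let $x_{uv}$ be the first coordinate of $e_{v,u}$. Define the matrix $\xi(g)=(\xi(x_{uv}))_{u,v}$ and the number

$$\beta(g)=\Big(\frac1{n^2}\sum_{u,v}(1-|x_{uv}|)^q\Big)^{1/q}.$$

The function $\beta$ is 1-Lipschitz, constant on equivalence classes, and zero at $A$. Hence $\beta(g_{t-1})+\|g_{t-1}-g_t'\|_q\le\Omega$ along the chain. By (6) and the inequalities of Hölder and Minkowski,

$$\|\xi(g_{t-1})-\xi(g_t')\|_1\le2^q\,\Omega^{q-1}\|g_{t-1}-g'_t\|_q.$$

The map $\xi$ fixes $A$ and $A'$, and it preserves equivalence by Lemma 1. We obtain a chain of matrices $A=B_0,B_1',B_1,\dots,B_T',B_T$ of $\|\cdot\|_1$-length $\omega\le(2\Omega)^q\le r/31$.

*Step 2: tracking the nodes.* For $t=1,\dots,T$ in turn, apply one permutation to $B_t$ and all later matrices, so that $B_t'$ and $B_t$ share an equitable partition $Q_t$ and its quotient. The length is unchanged, and $B_T$ is now a permuted copy of $A'$.

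If $\{v\}$ is a class of $Q_t$, then column $v$ is the same in $B_t'$ and $B_t$, and it is constant on each class of $Q_t$.

Let $Z_t$ be the set of nodes lying in a non-singleton class of at least one of $Q_1,\dots,Q_t$, with $Z_0=\emptyset$. Let

$$\omega_u=\sum_{t=1}^T|(B_{t-1})_u-(B_t')_u|_1,$$

so that $\sum_u\omega_u=\omega n$. We claim that

$$|Z_t|\le15\,\omega n\qquad\text{for all }t.\tag{7}$$

Assume this for $t-1$. Columns outside $Z_{t-1}$ have been changed only by paid moves, so $\|A-B_t'\|_1\le\omega+30\omega\le r$. Rigidity gives the preliminary bound $|Z_t|\le15\omega n+n/100\le n/20$.

Use the seminorm $|x|_*=\frac1n\sum_{v\notin Z_t}|x_v|$. Distinct rows of $A$ are at distance at least $2(\frac14-\frac1{20})=\frac25$. The closed balls of radius $\frac1{10}$ around them are therefore at mutual distance at least $\frac15$.

As we pass from $B_0$ to $B_t$, row $z$ starts at the center of its own ball and travels a total distance of at most $\omega_z$, because free moves have zero length in $|\cdot|_*$. It therefore visits at most $5\omega_z$ other balls.

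Now let $u\in Z_t$ satisfy $\omega_u\le\frac1{10}$. At some time $t'\le t$, it shares a class with a node $z\ne u$. Rows $u$ and $z$ of $B_{t'}$ agree outside $Z_t$, and row $u$ never leaves its ball. So row $z$ visits the ball of $u$. There are consequently at most $\sum_z5\omega_z=5\omega n$ such nodes $u$. At most $10\omega n$ nodes have $\omega_u>\frac1{10}$. This proves (7).

Applying (7) at $t=T$ gives $\|A-B_T\|_1\le\omega+2|Z_T|/n\le31\omega\le r$. ∎

**Proof of Theorem 10.** Let $n$ be large and $r=c_0(\log^*n)^{-1/2}$. Two sign matrices at $\|\cdot\|_1$-distance at most $r$ differ in at most $n^2/200$ entries. By Lemma 9, the open $D_q$-ball of radius $\frac12(r/31)^{1/q}$ around an $r$-rigid matrix contains at most

$$n!\sum_{i\le n^2/200}\binom{n^2}i\le n!\,2^{n^2/20}$$

sign matrices. Greedy selection from Proposition 8 gives a separated set of size at least $\frac12(4/3)^{n^2}/(n!\,2^{n^2/20})$. This exceeds $2^{n^2/4}$ for large $n$.

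For the finitely many remaining $n$, use constant matrices with equally spaced values and decrease $c$. These are separated because the mean of the first edge coordinate is 1-Lipschitz for $D_q$. ∎

**Proof of Theorem 12.** The upper bounds follow by integrating Theorem 11 and noting that $k\ge\log_2n$ implies $\log^*n\le2\log^*k$.

Let $k\le2^{n^2/4-1}$. Theorem 10 gives a set $\mathcal P$ of at least $2k$ graphs that are separated by $\varepsilon=c(\log^*n)^{-1/(2q)}\le1$. For $U\subseteq\mathcal P$, define

$$f_U(g)=\min\big(\varepsilon,D_q(g,U)\big),$$

with $f_\emptyset=\varepsilon$. By Proposition 3, $f_U\in\mathcal F_n$. It equals $0$ on $U$ and $\varepsilon$ on $\mathcal P\setminus U$.

Draw graphs uniformly from $\mathcal P$, with label $0$. If $U$ is the set of sampled graphs, then $f_U$ has empirical error $0$ and expected error at least $\varepsilon/2$. Hence $\Gamma(n,k)\ge\varepsilon/2$. Taking $n=k+2$ gives the lower bound on $\sup_n\Gamma(n,k)$.

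For the last assertion, label by $f_U$ for a uniformly random subset $U$. Given the sample, each unseen label is uniform on $\{0,\varepsilon\}$, so every prediction of it has mean loss at least $\varepsilon/2$. At least half of $\mathcal P$ is unseen. The expected error averaged over $U$ is thus at least $\varepsilon/4$, and some $U$ attains this bound. ∎

**Proof of Proposition 13.** Let $s(A)$ be the decreasing vector of singular values of $A/n$. The Euclidean distance between ordered singular value vectors is at most the Frobenius distance of the matrices (Mirsky, 1960). Hence $\|s(A)-s(B)\|\le\|A-B\|_2$.

For $0\le j\le2k$, let $A^{(j)}$ be the Kronecker product of a Sylvester–Hadamard matrix of order $4^j$ and the all-ones matrix of order $n/4^j$. Then $s(A^{(j)})$ has $4^j$ entries equal to $2^{-j}$, and its other entries vanish. For $i<j$,

$$\|s(A^{(i)})-s(A^{(j)})\|^2=2-2^{1+i-j}\ge1.$$

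Draw uniformly from these $2k+1$ matrices, with label $0$, and let $U$ be the set of sampled matrices. The function $A\mapsto\min_{B\in U}\|s(A)-s(B)\|$ belongs to the class. It has empirical error $0$ and expected error at least $1/2$. ∎
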